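# Scree Plots of Functional Data on a Manifold

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A random function on a low-dimensional manifold can have infinitely many principal components. We ask which eigenvalue sequences can occur when the Riemannian manifold and the sampling density are given and only the isometric embedding into $\mathcal L^2$ is free. We prove a version of Nash's embedding theorem in which the covariance is prescribed exactly: after rescaling, a $d$-dimensional manifold carries a given covariance of infinite rank if and only if $\sum_k k^{2/d}\lambda_k<\infty$. At a fixed scale, we find the sharp constant in the worst-case error of principal component analysis, and the limiting trade-off between leading and trailing eigenvalues. This trade-off shows that, under uniform sampling, the set of possible scree plots determines the Laplace spectrum and strictly more. It separates some isospectral manifolds, and it detects Einstein metrics and constant curvature in every dimension.

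*Some key words*: Functional principal component analysis; Intrinsic dimension; Inverse spectral problem; Isometric embedding; Karhunen–Loève expansion.

## 1. INTRODUCTION

Functional data are commonly summarized by their principal components (Yao et al., 2005). An alternative is to model them as lying on a nonlinear manifold (Chen & Müller, 2012; Lin & Yao, 2021). To show how different the two descriptions can be, Lin & Yao (2021, Supplementary Material, Example 1) embed the unit circle isometrically in $\mathcal L^2$, with covariance eigenvalues of order $k^{-2c}$ for any $c>3/2$. Their example suggests a general question. Which scree plots can a given manifold produce, and what do they reveal about it?

Three lines of work bear on this question. Smoothness of a kernel forces its eigenvalues to decay (Kühn, 1987). The total variance of an isometric embedding is bounded through the first Laplace eigenvalue (Reilly, 1977; Chavel, 1978), and maximizing this variance is dual to an eigenvalue problem (Sun et al., 2006; Nayatani, 2024). Maps built from Laplace eigenfunctions are nearly isometric (Bérard et al., 1994; Portegies, 2016), and can be corrected to exact isometries (Wang & Zhu, 2015), but the correction changes the covariance. To our knowledge, neither embedding with a prescribed covariance nor recovering geometry from the attainable covariances has been studied.

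We obtain three groups of results. First, we enclose the set of attainable spectra between two half-spaces with asymptotically equal coefficients, and characterize the attainable lower envelopes for the unexplained variance. Second, we determine how large the trailing eigenvalues can be when the leading ones are prescribed. Third, we recover from this trade-off every Laplace eigenvalue, together with a further curvature integral. The heat invariants on functions detect constant curvature for $d\le5$ (Tanno, 1973), and Patodi (1970) treated all $d$ by adding the spectra on differential forms. The attainable scree plots detect it for all $d$.

Section 2 introduces the setting, Section 3 states the results and Section 4 gives examples. The main proofs are in Section 5 and the supporting lemmas in Section 6.

## 2. THE SCREE SET

The following assumptions are in force throughout.

(A1) $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, with dimension $d\ge1$ and volume element $\mathrm dv$.

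(A2) The probability measure $P$ on $\mathcal M$ has a smooth positive density $f$.

A *field* means a symmetric two-tensor, identified through the metric with a self-adjoint operator on each tangent space. Thus $I$ is the metric, and inequalities between fields are pointwise inequalities of quadratic forms. A *frame* is a finite or infinite orthonormal family of mean-zero functions in $L^2(P)$.

Write $\mathcal L^2=\mathcal L^2([0,1])$. For a $C^1$ map $X:\mathcal M\to\mathcal L^2$, let $G_X=(\mathrm dX)^*\mathrm dX$. The map is an isometric embedding if it is injective and $G_X=I$. As a random function on $(\mathcal M,P)$, it has covariance eigenvalues $\lambda(X)=(\lambda_1\ge\lambda_2\ge\cdots)$, padded with zeros if necessary, and
$$
X=E(X)+\sum_k\lambda_k^{1/2}u_k\phi_k,\qquad G_X=\sum_k\lambda_k\nabla u_k\otimes\nabla u_k. \tag{1}
$$
Here the $\phi_k$ are orthonormal in $\mathcal L^2$, and the scores $u_k$ form a $C^1$ frame. Both series converge uniformly, by Dini's theorem. Conversely, a $C^1$ frame defines a $C^1$ map by (1) whenever the second series converges uniformly.

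The mean and the $\phi_k$ can be changed freely without affecting $G_X$ or injectivity. The object of interest is therefore the *scree set*
$$
\Lambda=\{\lambda(X):X\text{ is a }C^1\text{ isometric embedding of }\mathcal M\text{ into }\mathcal L^2\}.
$$
The variance left unexplained by $k$ components is $R_k(\lambda)=\sum_{j>k}\lambda_j$.

For a smooth field $A>0$, let $\mu_1(A)\le\mu_2(A)\le\cdots$ be the positive eigenvalues of $u\mapsto-f^{-1}\operatorname{div}(A\nabla u)$. This operator is self-adjoint on $L^2(P)$, with quadratic form $\int\langle A\nabla u,\nabla u\rangle\,\mathrm dv$. For a bounded measurable field $H\ge0$, define
$$
w_H=(f^d\det H)^{1/(d+2)},\qquad V_H=\int w_H\,\mathrm dv,\qquad Z_H=V_H^{1+2/d},
$$
and put $A_H=w_HH^{-1}$ when $H>0$. With $\omega_d$ the volume of the unit ball in $\mathbb R^d$, set
$$
\nu_k=\frac{\mu_k(A_I)}{dV_I},\qquad \kappa_d=\frac{(d+2)\omega_d^{2/d}}{4\pi^2}.
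$$
Weyl's law gives $\nu_k\asymp k^{2/d}$. If $P$ is uniform, then $d\nu_k$ is the $k$th positive Laplace eigenvalue of $\mathcal M$.

## 3. THEORETICAL PROPERTIES

We begin with the spectra that a given manifold can produce.

**THEOREM 1.** *(a) Every $\lambda\in\Lambda$ satisfies $\sum_k\nu_k\lambda_k\le1$.*

*(b) There is a constant $C$, depending only on $(\mathcal M,P)$, such that $\Lambda$ contains every positive nonincreasing sequence with*
$$
\sum_k(\nu_k+Ck^{1/d})\lambda_k\le1 .
$$

Part (a) follows from the classical variational principle. The content of the theorem is the converse (b), whose correction $Ck^{1/d}$ is of smaller order than $\nu_k$.

**COROLLARY 1.** *A covariance operator of infinite rank, with positive eigenvalues $\lambda_k$, is the covariance of a $C^1$ isometric embedding of some rescaled copy of $(\mathcal M,P)$ if and only if $\sum_kk^{2/d}\lambda_k<\infty$.*

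When the size of the manifold is unknown, such a covariance therefore gives a lower bound on the intrinsic dimension and nothing else. Every topology, shape and density in an admissible dimension is compatible with it.

**COROLLARY 2.** *As $k\to\infty$,*
$$
\sup_{\lambda\in\Lambda}\lambda_k\sim\kappa_dZ_Ik^{-1-2/d},\qquad
\sup_{\lambda\in\Lambda}R_k(\lambda)\sim\frac d{4\pi^2}\Big(\frac{2\omega_d}{d+2}\Big)^{2/d}Z_Ik^{-2/d}.
$$

The factor $Z_I=(\int f^{d/(d+2)}\mathrm dv)^{1+2/d}$ also governs the error of optimal $k$-point quantization (Zador, 1982; Gruber, 2004). Hence the worst-case error of $k$ principal components is asymptotically a multiple of the quantization error, with a factor depending only on $d$. For curves this factor is $16/(3\pi^2)\approx0.54$.

For the unexplained variances there is also a nonasymptotic criterion.

**THEOREM 2.** *For a nonnegative, nonincreasing, summable sequence $\lambda$, the following are equivalent.*

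*(i) For each $t\in(0,1)$, some $\lambda'\in\Lambda$ has $R_k(\lambda')\ge tR_k(\lambda)$ for all $k\ge0$.*

*(ii) For every smooth field $A>0$, $\sum_k\lambda_k\mu_k(A)\le\int\operatorname{tr}A\,\mathrm dv$.*

The case $\lambda=(\lambda_1,0,\ldots)$ is the duality for the total variance mentioned in Section 1.

We next ask how much of the tail is lost when the leading eigenvalues are prescribed. Fix $a=(a_1\ge\cdots\ge a_p>0)$. Call a sequence $\lambda^{(1)},\lambda^{(2)},\ldots$ in $\Lambda$ *admissible* if $\lambda^{(k)}_j\to a_j$ for each $j\le p$, and let
$$
T(a)=\sup\ \limsup_{k\to\infty}k^{1+2/d}\lambda_k^{(k)},
$$
where the supremum is over admissible sequences. Let $\mathcal B(a)$ consist of the fields $B=\sum_{j\le p}a_j\nabla u_j\otimes\nabla u_j$ for which $(u_j)$ is a Lipschitz frame and $B\le I$ almost everywhere.

**THEOREM 3.** *Admissible sequences exist if and only if $\mathcal B(a)$ is nonempty, and then*
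$$
T(a)=\kappa_d\sup_{B\in\mathcal B(a)}\Big[\int\{f^d\det(I-B)\}^{1/(d+2)}\,\mathrm dv\Big]^{1+2/d}.
$$

The leading components use up a part $B$ of the metric, and the determinant of the remainder limits the tail. Since $T$ is defined from $\Lambda$ alone, its expansion at the origin yields invariants of the scree set.

To describe them, let $\mathcal E_1,\mathcal E_2,\ldots$ be the eigenspaces for the distinct values of $\mu_k(A_I)$, in increasing order. Let $S_l=\sum\nabla\psi\otimes\nabla\psi$, summed over an $L^2(P)$-orthonormal basis of $\mathcal E_l$, and define
$$
\Gamma(S,S')=\frac1{V_I}\int\Big\{\operatorname{tr}(SS')-\frac{\operatorname{tr}S\operatorname{tr}S'}{d+2}\Big\}w_I\,\mathrm dv .
$$

**THEOREM 4.** *The set $\Lambda$ determines $d$, $V_I$, every $\nu_k$, and every $\Gamma(S_l,S_m)$.*

Write $\mathrm{scal}$ for the scalar curvature and $\mathrm{Ric}_0$ for the trace-free Ricci tensor.

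**COROLLARY 3.** *Among manifolds with the uniform distribution, $\Lambda$ determines the Laplace spectrum and*
$$
\int\Big\{|\mathrm{Ric}_0|^2+\frac{(d-2)^2}{2d(d+2)}\,\mathrm{scal}^2\Big\}\,\mathrm dP. \tag{2}
$$
*It determines whether $\mathcal M$ is Einstein and whether it has constant sectional curvature. In every dimension, round spheres and round real projective spaces are determined up to isometry by their scree sets.*

Example 3 below shows that the Laplace spectrum does not determine $\Lambda$. In particular, no criterion involving only the $\nu_k$ can close the gap in Theorem 1. We do not know whether $\Lambda$ determines every manifold up to isometry.

Our exact realizations are $C^1$, and we impose no bound on extrinsic curvature. However, Corollaries 2 and 3 and Theorems 3 and 4 also hold if $\Lambda$ is defined with $C^\infty$ embeddings. The suprema involved depend only on the $\ell^1$ closure of $\Lambda$, which is unchanged by Lemma 5.

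## 4. EXAMPLES

*Example* 1. The circle of Lin & Yao (2021), under the uniform probability measure, has
$$
\lambda_{2k-1}=\lambda_{2k}=\frac{k^{-2c}}{2\sum_jj^{2-2c}}.
$$
Since $\nu_{2k-1}=\nu_{2k}=k^2$, it attains equality in Theorem 1(a). By Corollary 1, the restriction $c>3/2$ cannot be removed by choosing another closed $C^1$ curve or another density satisfying (A2).

*Example* 2. Eigenvalues $\lambda_k\asymp k^{-b}$ are possible in dimension $d$ exactly when $b>1+2/d$. Consider two of the manifolds simulated by Lin & Yao (2021). A large copy of $SO(3)$ has an isometric embedding with exactly the Brownian covariance $\min(s,t)$. No Klein bottle has one.

*Example* 3. We use the isospectral lattices of Conway & Sloane (1992). Give $\mathbb Z^4$ the squared norm $\sum_ic_i\xi_i^2$, where the $c_i>0$ are rationally independent. Let $L^\pm$ consist of the $\xi\in\mathbb Z^4$ such that

- modulo 3, $\xi$ lies in the span of $(0,1,1,1)$ and $(1,0,1,-1)$;
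- $\sum_i\sigma_i\xi_i\equiv0\pmod4$ for every sign vector $\sigma$ with $\prod_i\sigma_i=\pm1$, respectively.

Every such vector has a coordinate divisible by 3. Changing the sign of the first such coordinate is a length-preserving bijection from $L^+$ to $L^-$. The flat tori with frequency lattices $L^\pm$ are therefore isospectral.

By rational independence, the length of a vector determines the absolute values of its coordinates. The two congruence conditions then show that each of
$$
\xi^\pm=(\mp3,1,1,1),\qquad\eta^\pm=(1,\pm3,1,-1)
$$
is, up to sign, the only vector of its length in $L^\pm$. Under the uniform distribution, the corresponding eigenspaces have $S=2\xi\otimes\xi$ and $S'=2\eta\otimes\eta$, so that $\Gamma(S,S')=4\{\langle\xi,\eta\rangle^2-|\xi|^2|\eta|^2/6\}$. The inner products
$$
\langle\xi^\pm,\eta^\pm\rangle=\pm3(c_2-c_1)+c_3-c_4
$$
have different squares. By Theorem 4, the two tori have different scree sets.

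## 5. PROOFS OF MAIN THEOREMS

We use the following theorem of Nash (1956). For every smooth field $H>0$, there is a smooth embedding $W$ of $\mathcal M$ into an arbitrarily small ball of $\mathbb R^q$, where $q=d(3d+11)/2$, such that $G_W=H$.

Let $K_X$ be the operator on $L^2(P)$ with kernel $\langle X(x)-E(X),X(y)-E(X)\rangle$. Its positive eigenvalues are those in $\lambda(X)$. Both $G_X$ and $K_X$ are additive under orthogonal sums $X\oplus X'$.

*Proof of Theorem* 1. If $G_X=I$, then (1) and Lemma 1 give
$$
\int\operatorname{tr}A\,\mathrm dv=\sum_k\lambda_k\int\langle A\nabla u_k,\nabla u_k\rangle\,\mathrm dv\ge\sum_k\lambda_k\mu_k(A) \tag{3}
$$
for every smooth $A>0$. The choice $A=A_I$ proves (a).

For (b), let $\psi_j$ be the eigenfunctions associated with $A_I$. By Lemma 2, for some constant $C'$ and all $k$,
$$
\sum_{j\le k}\nabla\psi_j\otimes\nabla\psi_j\le\sum_{j\le k}(\nu_j+C'j^{1/d})I .
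$$
Take $C=C'+1$. The map $X=\sum_j\lambda_j^{1/2}\psi_j\phi_j$ is $C^1$ by the same lemma. Summation by parts gives $G_X\le\sum_j(\nu_j+C'j^{1/d})\lambda_jI<I$. Lemma 4 now shows that $\lambda\in\Lambda$. □

*Proof of Corollaries* 1 *and* 2. Multiplying distances by $s$ multiplies $\Lambda$ by $s^2$. Corollary 1 thus follows from Theorem 1 and $\nu_k\asymp k^{2/d}$.

Put $s_N=\sum_{j\le N}\nu_j$, so that $s_N\sim N^{1+2/d}/(\kappa_dZ_I)$ by Lemma 2. Theorem 1(a) gives $\lambda_N\le1/s_N$. Applying (b) to sequences that are constant up to $N$ and have an arbitrarily small positive tail gives
$$
\sup_\Lambda\lambda_N\ge\{s_N+O(N^{1+1/d})\}^{-1}.
$$
This proves the first asymptotic formula.

Next, $\sum_N(\lambda_N-\lambda_{N+1})s_N\le1$, and hence
$$
R_k(\lambda)=\sum_{N>k}(\lambda_N-\lambda_{N+1})(N-k)\le\sup_{N>k}\frac{N-k}{s_N}.
$$
Conversely, $R_k(\lambda)\ge(N-k)\lambda_N$. The function $(x-1)x^{-1-2/d}$ is maximized at $x=1+d/2$. Taking $N\sim(1+d/2)k$ proves the second formula. □

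*Proof of Theorem* 2. With $\mu_0=0$,
$$
\sum_{k\ge1}\lambda_k\mu_k(A)=\sum_{k\ge0}\{\mu_{k+1}(A)-\mu_k(A)\}R_k(\lambda).
$$
Thus (i) and (3) imply (ii).

Assume (ii). Then $\sum_k k^{2/d}\lambda_k<\infty$. Let $\mathcal C$ be the convex hull of the fields $G_X$ over all $C^1$ maps with $\lambda(X)=\lambda$. By Lemma 2, for each smooth $A>0$ this set contains a field $G$ with
$$
\int\operatorname{tr}(AG)\,\mathrm dv=\sum_k\lambda_k\mu_k(A)\le\int\operatorname{tr}A\,\mathrm dv. \tag{4}
$$

We claim that $tG<I$ for some $G\in\mathcal C$. Otherwise, separate $\mathcal C$ from the open convex set $\{G:G<I/t\}$ in the space of continuous fields. This gives a continuous linear functional $\ell$, nonnegative on nonnegative fields, such that $\ell(G)\ge\ell(I)/t>0$ on $\mathcal C$.

To smooth $\ell$, choose finitely many smooth vector fields that span every tangent space and whose flows preserve $P$. For $d=1$, take $f^{-1}$ times a unit vector field. For $d\ge2$, use $(\partial_j\chi)\partial_i-(\partial_i\chi)\partial_j$, with compactly supported $\chi$, in charts where $P$ is Lebesgue measure. Let $\Phi_s$ be the composition of their flows, with vector of times $s$. For a smooth probability density $\rho$ supported near zero, put
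$$
\ell'(G)=\int\ell(\Phi_s^*G)\rho(s)\,\mathrm ds .
$$
Since $\lambda(X\circ\Phi_s)=\lambda(X)$, we still have $\ell'\ge\ell(I)/t$ on $\mathcal C$. If the support of $\rho$ is small, then also $\ell'(I)<\ell(I)/t$.

The map $(x,s)\mapsto(x,\Phi_s(x))$ is a submersion near $s=0$, so the averaging operator has a smooth kernel. Hence $\ell'(G)=\int\operatorname{tr}(AG)\,\mathrm dv$ for a smooth $A\ge0$. For small $\epsilon>0$, the field $A+\epsilon I$ contradicts (4). This proves the claim.

Write the resulting field as a finite convex combination $G=\sum_it_iG_{X_i}$, and let $X=\bigoplus_i(tt_i)^{1/2}X_i$. Then $G_X<I$. The functional
$$
R_k(K)=\min_{\Pi}\operatorname{tr}(K-\Pi K),
$$
with $\Pi$ ranging over orthogonal projections of rank $k$, is concave, homogeneous and increasing in $K$. Therefore $R_k\{\lambda(X)\}\ge tR_k(\lambda)$ for all $k$. Append a small map of infinite rank from Lemma 2, keeping $G_X<I$, and apply Lemma 4. □

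*Proof of Theorem* 3. Take an admissible sequence, with scores $u_j^{(k)}$. Pass to a subsequence along which $k^{1+2/d}\lambda^{(k)}_k$ tends to its upper limit $\tau$.

The maps $(\{\lambda_j^{(k)}\}^{1/2}u_j^{(k)})_{j\le p}$ are centred and 1-Lipschitz. Along a further subsequence, the first $p$ scores therefore converge uniformly to a Lipschitz frame $(u_j)$, and their gradients converge weakly in $L^2$. The limiting map is 1-Lipschitz, so $B=\sum_j a_j\nabla u_j\otimes\nabla u_j$ belongs to $\mathcal B(a)$.

For smooth $H>0$, apply Lemma 1 to the scores numbered $p+1,\ldots,k$. This gives
$$
\int\operatorname{tr}A_H\,\mathrm dv\ge\sum_{j\le p}\lambda_j^{(k)}\int\langle A_H\nabla u_j^{(k)},\nabla u_j^{(k)}\rangle\,\mathrm dv+\lambda_k^{(k)}\sum_{j\le k-p}\mu_j(A_H).
$$
By weak lower semicontinuity and Lemma 2,
$$
\frac{\tau\,dV_H}{\kappa_dZ_H}\le\int w_H\operatorname{tr}\{H^{-1}(I-B)\}\,\mathrm dv .
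$$
Mollification and dominated convergence extend this inequality to measurable fields bounded above and below by positive multiples of $I$. For $H=I-B+\epsilon I$, the right side is at most $dV_H$, so $\tau\le\kappa_dZ_H$. Letting $\epsilon\to0$ gives the upper bound.

For the lower bound, fix $B\in\mathcal B(a)$ and the corresponding 1-Lipschitz map $U=(a_j^{1/2}u_j)_{j\le p}$. Mollifying in charts gives smooth maps that converge uniformly to $U$. Their differentials converge almost everywhere, and their Lipschitz constants are at most $1+o(1)$. Centre these maps, orthonormalize their scores, and shrink them slightly. We obtain smooth maps $U_n$ with spectrum $t_na$, where $t_n\to1$, such that
$$
H_n=I-G_{U_n}>0,\qquad Z_{H_n}\to Z_{I-B}.
$$

Fix $n\ge2$, let $\psi_j$ be the eigenfunctions associated with $A_{H_n}$, and set
$$
b_k=(1-1/n)\kappa_dZ_{H_n}k^{-1-2/d},\qquad Y_k=U_n\oplus(b_k^{1/2}\psi_j)_{j\le k}.
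$$
By Lemma 2, $G_{Y_k}<I$ for large $k$. Let $W_k$ be a Nash embedding for $I-G_{Y_k}$ with $\sup\|W_k\|\le1/k$. Then $Y_k\oplus W_k$ is an isometric embedding, and additivity of $K_X$ shows that its $k$th eigenvalue is at least $b_k$. The parts appended to $U_n$ have total variance at most $kb_k+k^{-2}\to0$, so its first $p$ eigenvalues tend to $t_na$.

Letting $n$ increase sufficiently slowly with $k$ gives an admissible sequence and shows that $T(a)\ge\kappa_dZ_{I-B}$. □

*Proof of Theorem* 4. By Corollary 2, $\Lambda$ determines $d$ and $V_I$. By Theorem 3, it then determines
$$
F(a)=\sup_{B\in\mathcal B(a)}V_{I-B}.
$$
Put $\alpha=1/(d+2)$. Minkowski's determinant inequality shows that $H\mapsto(\det H)^\alpha$ is concave. Its tangent inequality is
$$
w_{H'}\le w_H+\alpha\operatorname{tr}\{A_H(H'-H)\}\qquad(H>0,\ H'\ge0). \tag{5}
$$

Take $H=I$ and apply Lemma 1. For small $\epsilon>0$,
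$$
F(\epsilon a)\le V_I-\alpha\epsilon\sum_ja_j\mu_j(A_I).
$$
Using the first $p$ eigenfunctions as the frame attains this bound up to $O(\epsilon^2)$. With $a=(1,\ldots,1)$, the derivative of $F(\epsilon a)$ at zero therefore gives $\nu_1+\cdots+\nu_p$. Hence all the $\nu_k$, and the dimensions of the $\mathcal E_l$, are determined.

Now fix $t_1>\cdots>t_r>0$, and let $a$ list each $t_l$ with multiplicity $\dim\mathcal E_l$. Put
$$
B_0=\sum_{l\le r}t_lS_l,\qquad H_\epsilon=I-\epsilon B_0,\qquad A_\epsilon=A_{H_\epsilon}.
$$
For small $\epsilon>0$ we have $\epsilon B_0\in\mathcal B(\epsilon a)$. Inequality (5) at $H_\epsilon$ and Lemma 1 give
$$
0\le F(\epsilon a)-V_{H_\epsilon}\le\alpha\epsilon\,\delta(\epsilon),
$$
where
$$
\delta(\epsilon)=\int\operatorname{tr}(A_\epsilon B_0)\,\mathrm dv-\sum_ja_j\mu_j(A_\epsilon).
$$

The quadratic forms defined by $A_\epsilon$ have a common domain and depend analytically on $\epsilon$. The sum of the eigenvalues issuing from each $\mathcal E_l$ is therefore analytic near zero (Kato, 1995, Chapter VII, §§1 and 4). Since $a$ is constant on these groups, $\delta$ is analytic. It vanishes at zero and, by Lemma 1, is nonnegative for small $\epsilon$ of either sign. Thus $\delta(\epsilon)=O(\epsilon^2)$.

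Expanding the determinant in $V_{H_\epsilon}$ now gives
$$
\frac{F(\epsilon a)}{V_I}=1-\alpha d\epsilon\sum_ja_j\nu_j-\frac{\alpha\epsilon^2}{2}\sum_{l,m\le r}t_lt_m\Gamma(S_l,S_m)+O(\epsilon^3).
$$
The quadratic form in $(t_l)$ is determined on an open cone, so all its coefficients are determined. □

*Proof of Corollary* 3. Theorem 4 gives the Laplace spectrum. Its heat invariants determine the volume, $\int\mathrm{scal}\,\mathrm dP$, and
$$
\int(5\,\mathrm{scal}^2-2|\mathrm{Ric}|^2+2|\mathrm{Rm}|^2)\,\mathrm dP, \tag{6}
$$
where $\mathrm{Rm}$ is the curvature tensor (Berger et al., 1971).

Let $\theta_l$ be the Laplace eigenvalue on $\mathcal E_l$. Bérard et al. (1994) show that, uniformly as $t\downarrow0$,
$$
B_t:=\frac{2(4\pi)^{d/2}t^{1+d/2}}{\operatorname{vol}(\mathcal M)}\sum_le^{-t\theta_l}S_l
=I+\frac t3\Big(\frac{\mathrm{scal}}2I-\mathrm{Ric}\Big)+O(t^2).
$$
We have $\Gamma(S_l,I)=2\theta_l\dim\mathcal E_l/(d+2)$ and $\Gamma(I,I)=2d/(d+2)$. Together with Theorem 4, these identities show that $\Lambda$ determines $9t^{-2}\Gamma(B_t-I,B_t-I)$. Since
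$$
\frac{\mathrm{scal}}2I-\mathrm{Ric}=\frac{d-2}{2d}\,\mathrm{scal}\,I-\mathrm{Ric}_0,
$$
the limit as $t\downarrow0$ is (2).

For $d\ge3$, the integral (2) is at least
$$
\frac{(d-2)^2}{2d(d+2)}\Big(\int\mathrm{scal}\,\mathrm dP\Big)^2,
$$
with equality exactly when $\mathcal M$ is Einstein. In that case (6) determines $\int|\mathrm{Rm}|^2\mathrm dP$. The pointwise inequality $|\mathrm{Rm}|^2\ge2\,\mathrm{scal}^2/\{d(d-1)\}$ is then an equality everywhere exactly when the sectional curvature is constant. For $d=2$, (6) determines $\int\mathrm{scal}^2\mathrm dP$, and hence whether the curvature is constant. For $d=1$, the length determines the manifold.

Finally, if $d\ge2$, a manifold of constant positive curvature is a quotient of a sphere by a freely acting group, whose order is given by the volume. Order one gives the sphere. Order two gives projective space, because the antipodal map is the only free isometric involution. □

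## 6. TECHNICAL LEMMAS

The first two lemmas put classical spectral results in the form used above.

**LEMMA 1.** *For a Lipschitz frame $(u_j)$, a smooth field $A>0$ and nonincreasing $a_j\ge0$,*
$$
\sum_ja_j\int\langle A\nabla u_j,\nabla u_j\rangle\,\mathrm dv\ge\sum_ja_j\mu_j(A).
$$

*Proof.* The principle of Fan (1949) states that the total energy of $k$ orthonormal mean-zero functions is at least $\mu_1(A)+\cdots+\mu_k(A)$. Sum by parts, and use monotone convergence for infinite frames. □

**LEMMA 2.** *Every smooth field $A>0$ equals $A_H$ for a smooth $H>0$. Let $(\psi_j)$ be a frame of eigenfunctions for the $\mu_j(A_H)$. Then, uniformly on $\mathcal M$,*
$$
\sum_{j\le k}\nabla\psi_j\otimes\nabla\psi_j=\frac{k^{1+2/d}}{\kappa_dZ_H}H+O(k^{1+1/d}), \tag{7}
$$
*and*
$$
\sum_{j\le k}\mu_j(A_H)=\frac{dV_H}{\kappa_dZ_H}k^{1+2/d}+O(k^{1+1/d}). \tag{8}
$$
*If $\lambda_j\ge0$ is nonincreasing and $\sum_j j^{2/d}\lambda_j<\infty$, then $\sum_j\lambda_j^{1/2}\psi_j\phi_j$ is a $C^1$ map with spectrum $\lambda$.*

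*Proof.* For the first assertion, take $H=f^{d/2}(\det A)^{-1/2}A^{-1}$.

The operator has principal symbol $\langle A\xi,\xi\rangle/f$. Let $\Omega_x(\mu)$ be the ellipsoid in the tangent space at $x$ on which this symbol is at most $\mu$. The Weyl law with remainder and its differentiated local form (Hörmander, 1968; Safarov & Vassiliev, 1997, §1.8) state that
$$
\#\{j:\mu_j\le\mu\}=(2\pi)^{-d}\int|\Omega_x(\mu)|\,\mathrm dv+O(\mu^{(d-1)/2}),
$$
$$
\sum_{\mu_j\le\mu}\nabla\psi_j\otimes\nabla\psi_j(x)=\frac{1}{(2\pi)^df(x)}\int_{\Omega_x(\mu)}\xi\otimes\xi\,\mathrm d\xi+O(\mu^{(d+1)/2}),
$$
the latter uniformly in $x$. For $A=A_H$,
$$
|\Omega_x(\mu)|=\omega_dw_H\mu^{d/2},\qquad
\frac1f\int_{\Omega_x(\mu)}\xi\otimes\xi\,\mathrm d\xi=\frac{\omega_d\mu^{1+d/2}}{d+2}H .
$$
Hence $\mu_k=4\pi^2\{k/(\omega_dV_H)\}^{2/d}+O(k^{1/d})$. The sum in (7) lies between the sums over $\mu_j<\mu_k$ and $\mu_j\le\mu_k$, and substitution proves (7). Taking the trace against $A_H$ and integrating gives (8).

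By (7) and summation by parts,
$$
\sum_{j>J}\lambda_j|\nabla\psi_j|^2\le\sum_j\min(\lambda_j,\lambda_J)|\nabla\psi_j|^2\le C\sum_jj^{2/d}\min(\lambda_j,\lambda_J).
$$
The right side tends to zero by dominated convergence, which proves the last assertion. □

The next lemma restores the entire covariance after a perturbation of small amplitude. The derivative of the perturbation need not be small.

**LEMMA 3.** *Let $X=\sum_j\lambda_j^{1/2}u_j\phi_j$ be a $C^1$ map as in (1), with all $\lambda_j>0$, and fix $0\le J<N$. Suppose the maps $W_n:\mathcal M\to\operatorname{span}(\phi_{J+1},\ldots,\phi_N)$ are bounded in $C^1$ and tend uniformly to zero. For large $n$, there are centred $C^1$ maps $X_n$ with the same covariance as $X$ such that*

*(a) $\|X_n-X-W_n\|_{C^1}\to0$;*

*(b) the first $J$ coordinates of $X_n$ and $X$ agree;*

*(c) the first $N$ coordinates of $X_n$ are an invertible affine function of those of $X+W_n$.*

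*Proof.* Centre the functions $u_j+\lambda_j^{-1/2}\langle W_n,\phi_j\rangle$, $j\le N$, and apply Gram–Schmidt to obtain $u_1',\ldots,u_N'$. Their means tend to zero and their Gram matrix tends to the identity, so this operation changes them by $o(1)$ in $C^1$. The $u_j'$ are bounded in $C^1$, tend to $u_j$ in $L^2(P)$, and equal $u_j$ for $j\le J$.

We move the remaining scores by reflections. Let $U_0$ be the identity on mean-zero functions. For $1\le i\le N$, with inner products in $L^2(P)$, define
$$
v_i=u_i'+U_{i-1}u_i,\qquad U_iy=U_{i-1}y-\frac{2\langle U_{i-1}y,v_i\rangle}{\|v_i\|^2}v_i .
$$
We claim that $U_iu_l=-u_l'$ for $l\le i$, and that
$$
\sup\{\|U_iy-y\|_{C^1}:\|y\|=1,\ y\perp u_1,\ldots,u_i\}=o(1). \tag{9}
$$

Suppose both claims hold for $i-1$. Then $v_i$ is bounded in $C^1$ and tends to $2u_i$ in $L^2(P)$. The unit vectors $u_i'$ and $U_{i-1}u_i$ are orthogonal to $u_l'$ for $l<i$. The reflection therefore fixes these $u_l'$ and sends $U_{i-1}u_i$ to $-u_i'$. For $y$ as in (9), $\langle U_{i-1}y,v_i\rangle=o(1)$ uniformly, which proves (9).

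Put $u_j'=U_Nu_j$ for $j>N$. Since $U_N$ is unitary, $(u_j')_{j\ge1}$ is a frame. By (9), the series $\sum_{j>N}\lambda_j^{1/2}(u_j'-u_j)\phi_j$ converges in $C^1$, with norm at most $o(1)(\sum_j\lambda_j)^{1/2}$. Thus $X_n=\sum_j\lambda_j^{1/2}u_j'\phi_j$ has the required properties. □

We now remove a metric deficit in stages, following the idea of Nash (1954), and restore the covariance after every stage.

**LEMMA 4.** *If a $C^1$ map $X$ has covariance of infinite rank and $G_X<I$, then some $C^1$ isometric embedding has the same covariance.*

*Proof.* We may take $X$ centred. By Whitney's theorem, embeddings are $C^1$-dense among maps from $\mathcal M$ to $\mathbb R^{2d+1}$. Apply Lemma 3 with $J=0$, $N=2d+1$ and $W_n\to0$ in $C^1$. This gives a map $X_0$ with the same covariance and $G_{X_0}<I$, whose first $2d+1$ coordinates separate points.

Suppose $X_m$ has been constructed, with deficit $H_m=I-G_{X_m}>0$. Choose a smooth field $H'$ with $0.4H_m\le H'\le0.6H_m$. By uniform convergence in (1), for any $\epsilon>0$ there is $J\ge2d+1$ such that the part of $\mathrm dX_m$ beyond coordinate $J$ has norm at most $\epsilon$.

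Nash's theorem gives maps $W_n$ into $\operatorname{span}(\phi_{J+1},\ldots,\phi_{J+q})$ with $G_{W_n}=H'$ and $W_n\to0$ uniformly. The cross terms involve only these coordinates, so
$$
\|G_{X_m+W_n}-G_{X_m}-H'\|\le2\epsilon .
$$
Choose $\epsilon$ small, and then apply Lemma 3 with $n$ large. The resulting map $X_{m+1}$ has the same covariance and the same first $2d+1$ coordinates as $X_m$, and
$$
0.3H_m\le H_{m+1}\le0.7H_m,\qquad\|X_{m+1}-X_m\|_{C^1}\le\sup\|H_m\|^{1/2}.
$$
The sequence therefore converges in $C^1$ to an isometric map. Its first $2d+1$ coordinates make it injective, and uniform convergence preserves the covariance. □

**LEMMA 5.** *The spectra of smooth isometric embeddings are dense in $\Lambda$ for the $\ell^1$ norm.*

*Proof.* Given an isometric embedding $X$, truncate (1), approximate the retained scores in $C^1$ by smooth functions, and shrink slightly. This gives a smooth map $Y$ of finite rank, uniformly close to $X$, with $G_Y<I$. Append a small Nash embedding for $I-G_Y$. The result is smooth, isometric, injective and uniformly close to $X$. The two covariances are then close in trace norm, so their ordered eigenvalues are close in $\ell^1$. □
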